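# Guarantees for Learning Regularizers and Representations from the Validation Loss

Claude

*Autonomous unpublished manuscript*

## Abstract

Regularization matrices, few-shot representations and the noise covariances of Kalman filters are often trained in the same way: solve a linear estimation problem in closed form, measure the error on held-out data, and differentiate through the solution. This objective is nonconvex, and general analyses promise only a stationary point. We prove global guarantees when the model class contains the true second moments of the data. If the covariance is trained directly, every stationary point is optimal, and projected gradient descent on the logarithm of the validation loss converges with step size $1/2$. For a Kalman filter, the rate does not depend on the dynamics or the horizon. We then consider linear representations of width $k$ in dimension $d$. With Gaussian inputs there are no spurious local minima, for any width and any number of shots. With arbitrary bounded inputs this is guaranteed exactly when $k\ge d$. At smaller widths, weight decay brings every local minimum within $O(1/k^2)$ of optimal, and this rate is tight.

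## 1 Introduction

How well a linear estimator predicts from few observations depends on the prior built into it. A common way to choose this prior is to run gradient descent on a validation loss (Bengio, 2000; Maclaurin et al., 2015). In meta-learning, one fits a ridge head on each task and back-propagates its validation error into a shared representation (Franceschi et al., 2018; Bertinetto et al., 2019). In state estimation, one back-propagates the error of a Kalman filter into its noise covariances (Haarnoja et al., 2016; Greenberg et al., 2023).

These objectives are nonconvex, and the general theory of bilevel optimization gives only convergence to stationary points (Ghadimi and Wang, 2018; Ji et al., 2021). Saunshi et al. (2021) showed that *global minimizers* of the validation objective are good representations, but did not analyze how to find them. To our knowledge, whether local search finds them has remained open even for a linear representation with Gaussian inputs.

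In this paper we resolve this question for models with correctly specified second moments.

### 1.1 Our Results

We address two questions. Can gradient descent get stuck when it trains the prior covariance directly? What changes when that covariance is factored through a narrow representation?

Our first result covers full regularization matrices, combinations of kernels and time-varying Kalman filters.

**Theorem 1** (Informal version of Theorem 4). *Suppose a positive definite parameter matches the second moments of the data. Then every stationary point of the validation loss is a global minimum. Projected gradient descent on the log of the loss, with step size $1/2$, reaches relative error $\epsilon$ in $O(1/\epsilon)$ steps. The constant depends only on the initial distance to the normalized true parameter.*

A representation $U\in\mathbb R^{d\times k}$ corresponds to the prior covariance $UU^\top$. The factorization adds saddle points and a rank constraint. Our second result determines their effect in the worst case over input distributions.

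**Theorem 2** (Informal version of Theorems 5 and 6). *For arbitrary bounded inputs, every local minimum is global if $k\ge d$. For each $k<d$ this can fail, even if all tasks share one direction. With suitable weight decay, every local minimum has relative error $O(1/k^2)$, independently of $d$. No choice of weight decay improves this rate.*

Our third result shows that Gaussian inputs remove the need for width.

**Theorem 3** (Informal version of Theorems 7 and 8 and Corollary 1). *For Gaussian inputs, any task covariance, any width and any number of shots, every stationary point is a global minimum or a strict saddle. For standard Gaussian inputs and light-tailed labels, perturbed gradient descent finds a near-optimal representation from any initialization, using polynomially many tasks and steps.*

This holds with one training example and one validation example per task. It needs no eigengap, and the tasks need not lie in a $k$-dimensional subspace.

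### 1.2 Related Work

**Meta-learning linear representations.** The closest work is Saunshi et al. (2021), who studied global minimizers of this type of objective for tasks in a subspace. Collins et al. (2022) and Yüksel et al. (2024) proved convergence for variants of MAML. Their inner learner takes a single gradient step, their inputs are isotropic, and their tasks lie in a subspace that fits inside the representation. Other guarantees concern training losses or moment estimators (Denevi et al., 2018; Tripuraneni et al., 2021; Thekumparampil et al., 2021). It is known that the optimal regularizer is determined by the task covariance (see, e.g., Alberti et al., 2021). Our question is whether descending the validation loss finds it.

**Gradient-based tuning.** Stephenson et al. (2021) showed that cross-validation on a fixed data set can have several local minima, even for one ridge parameter. Wang et al. (2021) proved convergence for tuning a scalar step size on a quadratic, using a logarithm to keep the meta-gradient bounded. We use the same transformation. For Kalman filtering, Talebi et al. (2023) proved global convergence for the steady-state gain of a time-invariant system, starting from a stabilizing gain. We train the noise covariances and allow arbitrary time-varying systems.

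**Nonconvex landscapes.** The sign in our Claim 1 is an instance of the order sensitivity of proper scoring rules (Savage, 1971; Nau, 1985). Its quantitative form is weak quasi-convexity in the sense of Hardt et al. (2018). Testing the Hessian along a null vector of a factor is due to Burer and Monteiro (2003) and Journée et al. (2010). For other low-rank problems, Mei et al. (2017) bound the error of local optima in terms of the width, and Zhang (2021) constructs spurious points at nearly full width. Our rotation argument is the classical one for principal components (Baldi and Hornik, 1989; Brockett, 1991).

## 2 Preliminaries

### 2.1 Notations

We write $|v|$ for the Euclidean norm, $\|\cdot\|$ for the spectral norm and $\|\cdot\|_F$ for the Frobenius norm. The inner product of matrices is $\langle A,B\rangle=\operatorname{tr}(A^\top B)$. The first two derivatives of $F$ in direction $\Delta$ are $DF[\Delta]$ and $D^2F[\Delta]$.

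A *$\delta$-second-order stationary point* ($\delta$-SOSP) has gradient norm at most $\delta$ and Hessian $\succeq-\delta I$. An SOSP is a $0$-SOSP. Every local minimum is an SOSP.

### 2.2 Validation Framework

The parameter $\theta$ ranges over symmetric $p\times p$ matrices with a fixed block-diagonal pattern. Let $q$ be the dimension of this space.

A task consists of an observed context $\omega$, an observed vector $y$ and a validation target $z$. For each context, the model specifies a **linear** map
$$\theta\mapsto K_\omega(\theta)=\begin{pmatrix}S(\theta)&C(\theta)^\top\\ C(\theta)&K^{zz}(\theta)\end{pmatrix},$$
which is its proposed second moment for $(y,z)$. We require $K_\omega(\theta)\succeq0$ for $\theta\succeq0$, and $S(\theta)\succ0$ for $\theta\succ0$.

The inner learner predicts $G(\theta)y$, where $G(\theta)=C(\theta)S(\theta)^{-1}$. The validation loss is
$$F_\omega(\theta)=\mathbb E\big[\,|z-G(\theta)y|^2\mid\omega\big],\qquad F(\theta)=\mathbb E\,F_\omega(\theta).$$

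**Assumption 1.** There is a parameter $\theta_*\succeq0$ such that, almost surely, $(y,z)$ has conditional second moment $K_\omega(\theta_*)$ and $S(\theta_*)\succ0$. Moreover, $0<F(\theta_*)<\infty$.

This assumption is in force unless stated otherwise. We write $F_*=F(\theta_*)$ and measure relative error by
$$\operatorname{gap}(\theta)=1-F_*/F(\theta).$$

The framework includes the following examples.

**Ridge regression.** The context consists of training inputs $X\in\mathbb R^{n\times d}$ and a validation input $x$. Stack them into $\bar X\in\mathbb R^{(n+1)\times d}$. Take $\theta=\operatorname{diag}(A,\lambda)$ and $K_\omega(\theta)=\bar XA\bar X^\top+\lambda I$. The inner learner is ridge regression with penalty $\lambda w^\top A^{-1}w$.

**Kernel combinations.** Here $\theta$ is diagonal and $K_\omega(\theta)=\sum_i\theta_{ii}K_{i,\omega}$. The $K_{i,\omega}$ are Gram matrices, one of which is the identity.

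**Kalman filtering.** Let $h_{t+1}=\Phi_th_t+w_t$ and $o_t=H_th_t+v_t$. The context is the sequence $(\Phi_t,H_t)$. Given the context, $h_0$ and the noises are centered and mutually uncorrelated, and $\theta$ holds the covariances of $h_0$, $w_t$ and $v_t$. Take $y=(o_0,\dots,o_t)$ and either $z=h_t$ or $z=o_{t+1}$. Then $G(\theta)y$ is the prediction of the Kalman filter run with $\theta$. A loss averaged over time is covered by including a random $t$ in the context.

## 3 Learning the Covariance Directly

In this section $\theta_*\succ0$. Rescaling the data changes neither $\nabla\log F$ nor the gap, so we normalize $\lambda_{\min}(\theta_*)=1$. Let $\kappa\ge\|\theta_*\|$ and $\Theta_\kappa=\{\theta: I\preceq\theta\preceq\kappa I\}$. Consider the update
$$\theta_{t+1}=\operatorname{Proj}_{\{\theta\succeq I\}}\Big(\theta_t-\tfrac12\nabla\log F(\theta_t)\Big).\tag{1}$$
The projection raises all eigenvalues below one to one.

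**Theorem 4.**

(a) *Every stationary point $\theta\succ0$ of $F$ is a global minimum.*

(b) *For any $\theta_0\succeq I$, with $r_0=\|\theta_0-\theta_*\|_F$, update (1) satisfies*
$$\sum_{t=0}^\infty\operatorname{gap}(\theta_t)\le r_0^2(1+r_0).$$

(c) *For $\epsilon\in(0,1)$, the ellipsoid method finds a point with gap at most $\epsilon$ using $O(q^2\log(2p\kappa/\epsilon))$ evaluations of $F$ and $\nabla F$.*

(d) *Suppose that, given $\omega$, every linear function of $(y,z)$ has fourth moment at most $m_4$ times its squared second moment. Run projected SGD on $\Theta_\kappa$ with one fresh task per step and a suitable constant step size. Then*
$$\frac1T\sum_{t<T}\mathbb E\,F(\theta_t)-F_*\le\kappa^{9/2}\sqrt{\frac{m_4\,pq\;\mathbb E[F_\omega(\theta_*)^2]}{T}}.$$

For $\theta_0=I$ we have $r_0\le\kappa\sqrt p$. The bounds in (b) and (c) do not involve the contexts. In particular, they apply to unstable or unobservable systems whose loss is exponentially large in the horizon.

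The landscape guarantee tolerates small violations of Assumption 1, but the assumption cannot be dropped.

**Proposition 1.**

(a) *Suppose the true conditional second moment lies between $(1-\eta)K_\omega(\theta_*)$ and $(1+\eta)K_\omega(\theta_*)$, where $\eta\kappa<1$. Then every first-order stationary point of the true loss on $\Theta_\kappa$ is optimal up to the factor $\frac{1+\eta}{(1-\eta)(1-\eta^2\kappa^2)}$.*

(b) *Without Assumption 1, one-dimensional ridge regression can have a spurious local minimum.*

### 3.1 Proof Sketch of Theorem 4

Write $S=S(\theta)$, $S_*=S(\theta_*)$ and $\Gamma=G(\theta)-G(\theta_*)$. Let $g=DF[\theta-\theta_*]$, evaluated at $\theta$.

The first claim shows that the negative gradient makes an acute angle with $\theta_*-\theta$ at every suboptimal point.

**Claim 1.** *Whenever $S,S_*\succ0$,*
$$F(\theta)-F_*=\mathbb E\|\Gamma S_*^{1/2}\|_F^2,\qquad g=2\,\mathbb E\|\Gamma S_*S^{-1/2}\|_F^2.$$
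*In particular, if $S\preceq cS_*$ almost surely, then $\operatorname{gap}(\theta)\le\frac c2\cdot\frac gF$.*

The second claim bounds the whole gradient of $\log F$ by its component in that direction.

**Claim 2.** *If $\theta,\theta_*\succeq I$, then $(D\log F[\Delta])^2\le2\|\Delta\|^2\,g/F$ for every $\Delta$.*

Together, the claims show that update (1) reduces $\|\theta-\theta_*\|_F^2$ by an amount proportional to the gap. The proofs are in Appendix A.

## 4 Learning a Representation

We now specialize to regression tasks, with $y=Xw+\xi$ and $z=x^\top w+\xi'$. Given $(X,x)$, the task vector $w$ has second moment $\Sigma\succeq0$. The noise $(\xi,\xi')$ has conditional second moment $I$ and is conditionally uncorrelated with $w$. The matrix $\Sigma$ may be singular. Put
$$s=1+\operatorname{tr}\Sigma.$$

Given $U\in\mathbb R^{d\times k}$, the inner learner fits the head $\hat v=\arg\min_v|y-XUv|^2+|v|^2$ and predicts $x^\top U\hat v$. Other positive noise levels and ridge coefficients reduce to this case by rescaling the labels and $U$.

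This is the ridge example with $A=UU^\top$, $\lambda=1$ and $\theta_*=\operatorname{diag}(\Sigma,1)$. We write $F(A)$ for its loss and define
$$f(U)=F(UU^\top),\qquad L_\mu(U)=\log f(U)+\mu\|U\|_F^2.$$
The gap is still measured against $F_*=F(\Sigma)$, the best loss at any width.

**Arbitrary inputs.** We first allow any joint law of $(X,x)$ in which each input has norm at most one. Different tasks may have different input distributions.

**Theorem 5.** *Suppose every input has norm at most one.*

(a) *If $k\ge d$, every SOSP of $f$ has loss $F_*$.*

(b) *Every $\delta$-SOSP of $L_\mu$ has gap at most $9ns^2\mu$, provided that one of the following holds:*

- *$\mu\ge192n^3s^2/k^2$ and $\delta\le\mu$;*
- *$k\ge d$, $0<\mu\le1$ and $\delta\le\mu^{3/2}/\sqrt{48n^3s}$.*

The first option gives gap $O((ns)^4/k^2)$ in every dimension. Both the threshold $k\ge d$ and the dependence on $k$ are sharp.

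**Theorem 6.** *For all $1\le k<d$ and $\mu\ge0$, there is an instance with $n=1$, $s=3$, $\operatorname{rank}\Sigma=1$ and inputs of norm at most one in which $L_\mu$ has a local minimum with gap at least $1/(800k^2)$. If $\mu\le1/(200k^2)$, and in particular if $\mu=0$, the gap is at least $1/(400k)$.*

**Gaussian inputs.** Now let the inputs be independent $\mathcal N(0,I_d)$ vectors. For an orthogonal projector $P$, define
$$\tau_P=1+\operatorname{tr}((I-P)\Sigma),\qquad A_P=P\Sigma P/\tau_P.$$
Call $P$ a *top-$k$ projector* if it projects onto the span of $k$ orthonormal eigenvectors of $\Sigma$ with the $k$ largest eigenvalues.

**Theorem 7.** *For standard Gaussian inputs, any $n\ge1$, any $1\le k\le d$ and any $\Sigma\succeq0$, the following are equivalent:*

1. *$U$ is an SOSP of $f$.*
2. *$U$ is a global minimum of $f$.*
3. *$UU^\top=A_P$ for a top-$k$ projector $P$.*

The optimal representation therefore does not depend on the number of shots. For inputs $\mathcal N(0,\Sigma_x)$ with $\Sigma_x\succ0$, the theorem applies to $\Sigma_x^{1/2}U$ and $\Sigma_x^{1/2}\Sigma\Sigma_x^{1/2}$.

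**Theorem 8.** *In the setting of Theorem 7, let $0<\mu\le1$, $\rho\ge1$ and $\delta\le\mu^2/\operatorname{poly}(n,d,s,\rho)$. Every $\delta$-SOSP of $L_\mu$ with $\|U\|_F^2\le\rho$ satisfies*
$$f(U)\le\min f+\operatorname{poly}(n,d,s)\sqrt\mu.$$

These bounds carry over to finitely many tasks. Let $\hat L_\mu$ be $L_\mu$ with $f$ replaced by the average validation loss on independent tasks.

**Corollary 1.** *Let $\epsilon\in(0,1)$. Suppose either that the inputs are standard Gaussian and $k\le d$, or that they have norm at most one and $k\ge\min\{d,\,60(ns)^2/\sqrt\epsilon\}$. Suppose also that the norm of $(X,x,y,z)$ exceeds $tR$ with probability at most $2e^{-t}$ for all $t>0$.*

*For a suitable $\mu$ and any $U_0$, perturbed gradient descent on $\hat L_\mu$ returns $U$ with $f(U)\le(1+\epsilon)\min f$, with probability at least $0.99$. The numbers of tasks and steps are $\operatorname{poly}(n,d,k,s,R,\|U_0\|_F,1/\epsilon)$.*

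### 4.1 Proof Sketch for Arbitrary Inputs

Let $Z=\nabla\log F(A)+\mu I$. For unit vectors $v\in\mathbb R^d$ and $e\in\mathbb R^k$, with $u=Ue$, the chain rule gives
$$\nabla L_\mu(U)=2ZU,\qquad D^2L_\mu[ve^\top]=2v^\top Zv+D^2\log F[vu^\top+uv^\top].\tag{2}$$

If the last term is small, second-order stationarity makes $Z$ almost positive semidefinite. Claim 1 then bounds the gap. We control that term as follows.

**Lemma 1.** *Suppose the inputs have norm at most one, and let $\Lambda=48n^3s$. Let $u_1,\dots,u_m$ be mutually orthogonal with $|u_j|^2\le\beta$, and let $|v|=1$. At every $A\succeq0$,*
$$\sum_{j=1}^mD^2\log F[vu_j^\top+u_jv^\top]\le\Lambda\beta.$$

We apply this to the smaller half of the singular directions of $U$. One factor $1/k$ comes from $\beta\le2\operatorname{tr}A/k$, and the other from averaging over these directions. The logarithm is what makes the bound uniform in $A$. Appendix B gives the details.

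### 4.2 Proof Sketch for Gaussian Inputs

Signal outside the range of $U$ acts like additional label noise. Claim 1 therefore applies within every subspace.

**Lemma 2.** *Restricted to matrices $A=PAP$, the problem satisfies Assumption 1 with true parameter $\operatorname{diag}(A_P,1)$, after dividing the labels by $\sqrt{\tau_P}$.*

It remains to identify the subspace. Under rotations of $U$, the loss becomes a weighted principal component objective with strictly positive weights.

**Lemma 3.** *Let $A\succeq0$ be singular, and let $P$ project onto its range. There is a matrix $N=PNP$ with $N\succeq A/\operatorname{poly}(n,\operatorname{tr}A)$ such that, as $O$ ranges over orthogonal matrices,*
$$F(OAO^\top)=\text{const}-\langle ONO^\top,\Sigma\rangle.$$

The positivity of $N$ follows from Claim 1, applied to an auxiliary task distribution in which one eigenvector of $A$ has been moved into its kernel. Appendix C contains the proofs, and Appendix D proves Corollary 1.

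## 5 Conclusions

Under correctly specified second moments, descending the validation loss finds an optimal regularizer, kernel combination or Kalman filter. For linear representations, local minima are global at every width when the inputs are Gaussian. For arbitrary inputs we identified the width needed for this property and the worst-case error below that width.

We have not optimized the polynomial factors, and Corollary 1 is not claimed to be statistically optimal. Nonlinear representations and classification heads remain open.

## Appendix A: Proofs for Section 3

Let $M=(-G,\ I)$, so that $F_\omega(\theta)=\operatorname{tr}(MK_\omega(\theta_*)M^\top)$. A dot denotes the derivative in direction $\Delta$. Differentiating $GS=C$ twice gives
$$\dot G=\big(C(\Delta)-GS(\Delta)\big)S^{-1},\qquad \ddot G=-2\dot G\,S(\Delta)S^{-1}.\tag{3}$$

**Proof of Claim 1.** Since $C(\theta_*)=G(\theta_*)S_*$, completing the square gives
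$$F_\omega(\theta)=F_\omega(\theta_*)+\|\Gamma S_*^{1/2}\|_F^2,\qquad DF_\omega[\Delta]=2\langle\dot G,\Gamma S_*\rangle.\tag{4}$$
Take $\Delta=\theta-\theta_*$. We have $C(\theta)-GS(\theta)=0$ and $C(\theta_*)-GS_*=-\Gamma S_*$. By linearity and (3), $\dot G=\Gamma S_*S^{-1}$. Substituting into (4) gives the formula for $g$. Finally, $S\preceq cS_*$ implies $S_*S^{-1}S_*\succeq S_*/c$. ∎

**Proof of Claim 2.** Linearity and positivity give $\pm K_\omega(\Delta)\preceq\|\Delta\|K_\omega(I)$. Hence $K_\omega(\Delta)=K_\omega(I)^{1/2}YK_\omega(I)^{1/2}$ for some $Y$ with $\|Y\|\le\|\Delta\|$.

Let $J=(I,\ 0)^\top$. By (3),
$$\dot GS^{1/2}=\big(MK_\omega(I)^{1/2}\big)\,Y\,\big(K_\omega(I)^{1/2}JS^{-1/2}\big).$$
The first factor has squared Frobenius norm at most $F_\omega(\theta)$, because $I\preceq\theta_*$. The last has spectral norm at most one, because $S(I)\preceq S$. Therefore
$$\|\dot GS^{1/2}\|_F^2\le\|\Delta\|^2F_\omega(\theta).\tag{5}$$
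Now $DF[\Delta]=2\mathbb E\langle\dot GS^{1/2},\Gamma S_*S^{-1/2}\rangle$. Cauchy–Schwarz and Claim 1 give $(DF[\Delta])^2\le2\|\Delta\|^2Fg$. ∎

Differentiation under the expectation is justified as follows. The gain $G(\theta)$ minimizes $\operatorname{tr}(MK_\omega(\theta)M^\top)$. For $\theta,\theta_*\succeq I$, comparing with $G(\theta_*)$ gives
$$F_\omega(\theta)\le\|\theta_*\|\,\|\theta\|\,F_\omega(\theta_*).\tag{6}$$
By (4) and (5), the derivatives are also locally dominated by a multiple of $F_\omega(\theta_*)$. Since $G$ is invariant under scaling of $\theta$, this covers every $\theta\succ0$.

**Proof of Theorem 4.**

(a) At a stationary point $g=0$. Claim 1 then gives $\Gamma=0$ almost surely.

(b) Claim 2 with $\Delta=\nabla\log F$ gives $\|\nabla\log F\|_F^2\le2g/F$. Projection does not increase the distance to $\theta_*$, so
$$\|\theta_{t+1}-\theta_*\|_F^2\le\|\theta_t-\theta_*\|_F^2-\frac gF+\frac14\cdot\frac{2g}F=\|\theta_t-\theta_*\|_F^2-\frac g{2F},$$
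with $g$ and $F$ evaluated at $\theta_t$.

The distance thus stays at most $r_0$, and $\theta_t\preceq\theta_*+r_0I\preceq(1+r_0)\theta_*$. Claim 1 gives $\operatorname{gap}(\theta_t)\le(1+r_0)\,g/(2F)$. Sum over $t$.

(c) Let $r=\sqrt{\epsilon/(8\kappa)}$, and let $\mathcal B$ be the Frobenius ball of radius $r$ around $\theta_*+rI$. Then $\mathcal B\subset\Theta_{2\kappa}$.

If $\theta\in\Theta_{2\kappa}$ has gap above $\epsilon$, Claim 1 gives $g/F>\epsilon/\kappa=8r^2$. Every $\theta'\in\mathcal B$ has $\|\theta'-\theta_*\|\le2r$, so Claim 2 gives
$$D\log F[\theta-\theta']\ge g/F-2r\sqrt{2g/F}>0.$$

Start the ellipsoid method from the ball of radius $2\kappa\sqrt p$ around zero. At centers outside $\Theta_{2\kappa}$, cut with a violated eigenvalue constraint. At other centers, cut with the gradient. Every cut retains $\mathcal B$ until a feasible center has gap at most $\epsilon$. Each cut multiplies the volume by at most $e^{-1/(2q+2)}$, which gives the bound. Return the feasible center with the smallest loss.

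(d) For $\ell=|z-Gy|^2$ we have $D\ell[\Delta]=-2\langle z-Gy,\dot Gy\rangle$. By Minkowski's inequality, the fourth-moment condition extends to norms of vector-valued linear functions. Using $S_*\preceq\kappa S$, (5) and (6),
$$\mathbb E[(D\ell[\Delta])^2\mid\omega]\le4m_4F_\omega\|\dot GS_*^{1/2}\|_F^2\le4m_4\kappa^5\|\Delta\|^2F_\omega(\theta_*)^2.$$
Summing over an orthonormal basis gives $\mathbb E\|\nabla\ell\|_F^2\le V^2:=4m_4q\kappa^5\,\mathbb E[F_\omega(\theta_*)^2]$.

With step size $\alpha$, each step changes $\mathbb E\|\theta_t-\theta_*\|_F^2$ by at most $-2\alpha\mathbb Eg+\alpha^2V^2$. Take $\alpha=\kappa\sqrt p/(V\sqrt T)$ and sum. The average of $\mathbb Eg$ is at most $\kappa V\sqrt{p/T}$. Claim 1 gives $F-F_*\le\kappa g/2$, which completes the proof. ∎

**Proof of Proposition 1(a).** Let $F$ be the loss under $K_\omega(\theta_*)$ and $F^\circ$ the true loss. Then $(1-\eta)F\le F^\circ\le(1+\eta)F$.

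For $\Delta=\theta-\theta_*$ we have $\dot G=\Gamma S_*S^{-1}$, so $\mathbb E\|\dot GS_*^{1/2}\|_F^2\le\kappa g/2$. Factoring the error in the second moment as in Claim 2 gives
$$|DF^\circ[\Delta]-g|\le2\eta\sqrt{\kappa g/2}\,\sqrt F.$$
Stationarity on $\Theta_\kappa$ implies $DF^\circ[\Delta]\le0$. Hence $g\le2\eta^2\kappa F$, and Claim 1 gives $F\le F_*/(1-\eta^2\kappa^2)$. Converting back to $F^\circ$ proves the statement. ∎

Part (b) is proved in Appendix B.2.

## Appendix B: Proofs for Arbitrary Inputs

In the representation model, $S=XAX^\top+I\succeq I$, and $G=x^\top AX^\top S^{-1}$ is a row vector. Let $b=x-X^\top G^\top$. Since $z-Gy=b^\top w+\xi'-G\xi$,
$$F_\omega(A)=1+|G|^2+b^\top\Sigma b,\qquad\dot G=b^\top\Delta X^\top S^{-1}.\tag{7}$$

All derivatives of $F_\omega$ at $A\succeq0$ are bounded by polynomials in $\|A\|$, $s$ and the input norms. For both bounded and Gaussian inputs, we can therefore differentiate $f$ under the expectation. At singular $A$, derivatives of $F$ mean expectations of derivatives of $F_\omega$.

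### B.1 Upper Bounds

**Proof of Lemma 1.** Let $\Delta_j=vu_j^\top+u_jv^\top$. We have $\|X\|_F^2\le n$ and $\|S_*\|\le ns$. By (4), $|\Gamma S_*|^2\le nsF_\omega$. By (7), $|b|^2\le(1+\sqrt n|G|)^2\le(n+1)F_\omega$.

Differentiating (4) and using (3) and (7),
$$\begin{aligned}D^2F_\omega[\Delta_j]&=2|\dot GS_*^{1/2}|^2+2\langle\ddot G,\Gamma S_*\rangle\\&\le2ns\,|X\Delta_jb|^2+4\,|X\Delta_jb|\,\|X\Delta_jX^\top\|\sqrt{nsF_\omega}.\end{aligned}$$
Since $\sum_ju_ju_j^\top\preceq\beta I$,
$$\sum_j|X\Delta_jb|^2\le4\beta n|b|^2,\qquad\sum_j\|X\Delta_jX^\top\|^2\le4\beta n^2.$$
Cauchy–Schwarz now gives
$$\sum_jD^2F_\omega[\Delta_j]\le\beta n^2\Big(8(n+1)s+16\sqrt{(n+1)s}\Big)F_\omega\le\Lambda\beta F_\omega.$$
Take expectations and use $D^2\log F\le D^2F/F$. ∎

The next lemma makes no assumption on the inputs.

**Lemma 4.** *Let $\mu>0$ and $B\succeq0$ with $\operatorname{tr}B\le s-1$. Put $\hat g=D\log F[A-B]$. Suppose that*
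$$\hat g\ge0,\qquad\|\nabla L_\mu(U)\|_F\le\mu,\qquad\langle Z,B\rangle\ge-\mu\big(s+\tfrac12\operatorname{tr}A\big).$$
*Then $\operatorname{tr}A\le8s$ and $\hat g\le2\mu s$.*

**Proof.** By (2), $\langle Z,A\rangle=\langle ZU,U\rangle\le\frac\mu2\sqrt{\operatorname{tr}A}\le\frac\mu4(1+\operatorname{tr}A)$. Therefore
$$\hat g+\mu\operatorname{tr}A=\langle Z,A\rangle-\langle Z,B\rangle+\mu\operatorname{tr}B\le2\mu s+\tfrac34\mu\operatorname{tr}A.$$
Both conclusions follow because $\hat g\ge0$ and $\operatorname{tr}A\ge0$. ∎

**Proof of Theorem 5.**

(a) The functions $f$ and $L_0$ have the same SOSPs, and at such a point $ZU=0$. If $Ue=0$ for some unit vector $e$, then (2) gives $Z\succeq0$. Otherwise $U$ is square and invertible, so $Z=0$. In both cases $g/F=\langle Z,A-\Sigma\rangle\le0$. Claim 1 gives $F=F_*$.

(b) We verify the last hypothesis of Lemma 4 with $B=\Sigma$. The first two follow from Claim 1 and $\delta\le\mu$.

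Under the first option, let $e_j$ be orthonormal eigenvectors of $U^\top U$ for its $\lceil k/2\rceil$ smallest eigenvalues. The vectors $u_j=Ue_j$ are orthogonal, and $|u_j|^2\le2\operatorname{tr}A/k$. Averaging (2) over $j$ and applying Lemma 1 gives
$$Z\succeq-\Big(\frac\delta2+\frac{2\Lambda\operatorname{tr}A}{k^2}\Big)I.$$
The hypothesis follows because $\mu\ge4\Lambda s/k^2$.

Under the second option, let $\beta=\lambda_{\min}(U^\top U)$. If $\beta\le\mu/\Lambda$, then (2) and Lemma 1 with $m=1$ give $Z\succeq-\mu I$. Otherwise $U$ is square and invertible, and $\|Z\|\le\delta/(2\sqrt\beta)\le\mu$. The hypothesis holds in both cases.

Lemma 4 now gives $g/F\le2\mu s$ and $S\preceq(1+8ns)I\preceq9ns\,S_*$. By Claim 1, the gap is at most $9ns^2\mu$. ∎

### B.2 Lower Bounds

Consider a task with $n=1$ whose training and validation inputs both equal $a$, and whose signal $a^\top w$ has second moment one. With $\alpha=a^\top Aa$, its loss is $\frac32+\phi(\alpha)$, where
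$$\phi(\alpha)=\frac{(\alpha-1)^2}{2(1+\alpha)^2},\qquad\phi'(\alpha)=\frac{2(\alpha-1)}{(1+\alpha)^3},\qquad\phi''(\alpha)=\frac{8-4\alpha}{(1+\alpha)^4}.$$
In particular, $\phi''\ge1/20$ on $[\frac12,\frac32]$, and $\phi(\alpha)\ge\frac12-2\alpha$ on $[0,1]$.

**Proof of Theorem 6.** We may assume $d=k+1$, since further coordinates of the inputs can be set to zero. Let $e_1,\dots,e_d$ be the standard basis and $\Sigma=2e_de_d^\top$. Denote the rows of $U/\sqrt2$ by $p_1,\dots,p_k,v$.

*Case 1: $\mu\le1/(200k^2)$.* With probability $\gamma=1/(100k)$, take $a=e_d/\sqrt2$, so that $\alpha=|v|^2$. Otherwise take $a=(\pm e_i+e_d)/\sqrt2$, with a uniform sign and uniform $i\le k$, so that $\alpha=|v\pm p_i|^2$.

Let $m$ and $V$ be the mean and variance of $\alpha$ over tasks of the second type. Then
$$V\ge\frac4k\sum_i\langle p_i,v\rangle^2,\qquad\|U\|_F^2=2km-2(k-1)|v|^2.$$

Put $h(m)=\frac32+(1-\gamma)\phi(m)+\frac\gamma2\le2$. Let $m_0$ minimize $\log h(m)+2\mu km$ on $[\frac12,\frac32]$. The derivative is negative at $\frac12$ and positive at $\frac32$, so $m_0$ is interior. Let $U_0$ have $v=0$ and orthogonal $p_i$ with $|p_i|^2=m_0$.

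Near $U_0$, every $\alpha$ of the second type lies in $[\frac12,\frac32]$, and $V\ge2|v|^2/k$. Hence
$$f(U)\ge h(m)+\frac{(1-\gamma)V}{40}-2\gamma|v|^2\ge h(m)+\frac{|v|^2}{40k}.$$
It follows that near $U_0$,
$$L_\mu(U)\ge\log h(m)+2\mu km+\Big(\frac1{100k}-2\mu k\Big)|v|^2\ge L_\mu(U_0).$$
Thus $U_0$ is a local minimum. Since $F_*=\frac32$, its gap is at least $\gamma/4=1/(400k)$.

*Case 2: $\mu>1/(200k^2)$.* Take $a=e_d/\sqrt2$ with probability $\gamma=\min\{1,\mu\}$, and $a=0$ otherwise. Then $f(0)=1+\gamma$ and $F_*=1+\gamma/2$.

Near zero, $f(U)\ge f(0)-2\gamma|v|^2$. Since $f(0)>1$, this gives $\log f(U)\ge\log f(0)-2\gamma|v|^2$ for small $v$. The weight decay adds at least $2\mu|v|^2$. So zero is a local minimum, and its gap is at least $\gamma/4\ge1/(800k^2)$. ∎

**Proof of Proposition 1(b).** Let $d=1$. Take $a=1$ with probability $1/3$ and $a=\sqrt c$ otherwise, with $\mathbb E[w^2\mid a]=a^{-2}$. Then
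$$F(A)-\tfrac32=\tfrac13\phi(A)+\tfrac23\phi(cA).$$
As $c\to\infty$, this tends to $\frac12$ at both ends of $[c^{-1/2},c]$, while its minimum over that interval tends to $\frac13$. Its value at $A=1/c$ tends to $\frac16$. For large $c$, the interval therefore contains a local minimum that is not global. ∎

## Appendix C: Proofs for Gaussian Inputs

Write $F(A;\Sigma)$ to show the dependence on the task distribution, and put $P^\perp=I-P$. By (7),
$$F(A;\Sigma)=1+\mathbb E|G|^2+\langle\Psi(A),\Sigma\rangle,\qquad\Psi(A)=\mathbb E\,bb^\top.\tag{8}$$

**Proof of Lemma 2.** If $A=PAP$, the predictor depends on the inputs only through $\bar XP$. Take this as the context. The matrix $\bar XP^\perp$ is independent of it and has independent centered rows. The conditional second moment of $(y,z)$ is therefore
$$\mathbb E[\bar X\Sigma\bar X^\top+I\mid\bar XP]=\bar XP\Sigma P\bar X^\top+\tau_PI=\tau_P(\bar XA_P\bar X^\top+I).\qquad∎$$

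**Proof of Lemma 3.** By rotation invariance, $\mathbb E|G|^2$ is unchanged under $A\mapsto OAO^\top$, and $\Psi(OAO^\top)=O\Psi(A)O^\top$. Thus $\Psi(A)$ commutes with every orthogonal map that commutes with $A$. It is therefore diagonal in an eigenbasis of $A$, and equals a scalar $\psi_0$ on $\ker A$.

Set $N=\psi_0I-\Psi(A)$. Then $N=PNP$, and (8) gives the stated formula.

Let $e$ be a unit eigenvector of $A$ with eigenvalue $a>0$, and let $v\in\ker A$ be a unit vector. Put $A'=A-aee^\top+avv^\top$. This matrix is orthogonally similar to $A$, so $F(A;A)=F(A';A')$. By (8) and Claim 1 with task covariance $A'$,
$$a\,e^\top Ne=F(A;A')-F(A;A)=F(A;A')-F(A';A')\ge\mathbb E|G(A)-G(A')|^2.$$

Average over $x$ and keep only its component along $e$. Since $A'e=0$, the right side is at least $a^2\,\mathbb E|S^{-1}Xe|^2$. By Cauchy–Schwarz,
$$n^2=(\mathbb E|Xe|^2)^2\le\mathbb E|S^{-1}Xe|^2\cdot\mathbb E|SXe|^2.$$
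The last factor is at most $\operatorname{poly}(n,\operatorname{tr}A)$, because $\|S\|\le1+\operatorname{tr}(XAX^\top)$. Hence $e^\top Ne\ge a/\operatorname{poly}(n,\operatorname{tr}A)$. ∎

**Lemma 5.** *Let $k<d$ and $\mu\ge0$. Let $U$ be a $\delta$-SOSP of $L_\mu$ with $\beta=\lambda_{\min}(U^\top U)>0$, and let $P$ project onto its range. Let $\lambda$ be the smallest eigenvalue of $P\Sigma P$ on that range. Then*
$$\|P\Sigma P^\perp\|\le\zeta,\qquad\|P^\perp\Sigma P^\perp\|\le\lambda+\zeta,\qquad\text{where }\ \zeta=\frac{\delta f(U)}\beta\operatorname{poly}(n,\operatorname{tr}A).$$

**Proof.** Take unit vectors $e=Pe$ and $v=P^\perp v$. Let $\Omega=ve^\top-ev^\top$ and $\varphi(t)=f(\exp(t\Omega)U)$.

The weight decay is constant along this curve. The curve's velocity and acceleration have norm at most $\|U\|_F$. Since $\varphi''/\varphi\ge(\log\varphi)''$, the $\delta$-SOSP conditions give
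$$|\varphi'(0)|\le\delta f(U)\|U\|_F,\qquad\varphi''(0)\ge-\delta f(U)\big(\|U\|_F^2+\|U\|_F\big).$$

By Lemma 3, using $Nv=0$ and $\Omega^2=-ee^\top-vv^\top$,
$$\varphi'(0)=-2e^\top N\Sigma v,\qquad\varphi''(0)=2e^\top N\Sigma e-2(e^\top Ne)(v^\top\Sigma v).$$
Also $N\succeq\beta P/\operatorname{poly}(n,\operatorname{tr}A)$.

Varying $e$ and $v$ in the first formula bounds $\|N\Sigma P^\perp\|$, and hence $\|P\Sigma P^\perp\|$. In the second formula, choose $e$ with $P\Sigma e=\lambda e$. Then $\varphi''(0)=2(e^\top Ne)(\lambda-v^\top\Sigma v)$, which gives the other bound. ∎

**Proof of Theorem 7.** We first note that $G(A)=G(B)$ almost surely implies $A=B$. Indeed, by continuity the equality holds for all $(X,x)$. Replacing $X$ by $tX$ and differentiating at $t=0$ gives $x^\top AX^\top=x^\top BX^\top$.

*(1) implies (3).* If $U$ has rank below $k$, then $Z\succeq0$ and $ZU=0$ by (2). Claim 1 gives $\Gamma=0$, so $A=\Sigma$. This matrix has rank below $k$, so it equals $A_P$ for every top-$k$ projector $P$.

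If $U$ has rank $k$, let $P$ project onto its range. Then $ZP=0$, so $DF[A-A_P]=0$. Lemma 2 and Claim 1 give $A=A_P$. If $k=d$, then $P=I$. Otherwise, Lemma 5 with $\delta=0$ shows that $P$ is a top-$k$ projector.

*(2) implies (1).* This is immediate.

*(3) implies (2).* By Lemma 2, $\inf f=\inf_PF(A_P)$, where $P$ ranges over rank-$k$ projectors. This set is compact, so a global minimum exists. By the previous implications, it has the form in (3). Any two top-$k$ projectors are conjugate by an orthogonal map that commutes with $\Sigma$, so they give the same loss. ∎

**Proof of Theorem 8.** Let $\Pi$ denote a polynomial in $n,d,s$ that may change from line to line.

By (3), (7) and $F\ge1$, there is $\Lambda_\rho=\operatorname{poly}(n,d,s,\rho)\ge1$ such that
$$D^2\log F[vu^\top+uv^\top]\le\Lambda_\rho|u|^2\qquad\text{whenever }|v|=1\text{ and }\operatorname{tr}A\le\rho.$$
Take $\delta\le\mu^2/(\Pi\Lambda_\rho)$, and let $\beta=\lambda_{\min}(U^\top U)$. We choose a projector $P$ as follows.

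- If $\beta\le\mu/\Lambda_\rho$, set $P=I$. By (2), $Z\succeq-\mu I$.
- Otherwise, let $P$ project onto the range of $U$. Then $\|ZP\|\le\delta/(2\sqrt\beta)\le\mu$.

In both cases $A=PAP$ and $\langle Z,A_P\rangle\ge-\mu s$. Lemma 2 and Claim 1 give $\hat g=D\log F[A-A_P]\ge0$. So Lemma 4 applies with $B=A_P$, and yields $\operatorname{tr}A\le8s$ and $\hat g\le2\mu s$. In particular, $f(U)\le\Pi$.

Define $\Gamma$ and $S_*$ with respect to $A_P$. Claim 1 and Cauchy–Schwarz give
$$F(A)-F(A_P)=\tau_P\,\mathbb E\langle\Gamma S_*S^{-1/2},\Gamma S^{1/2}\rangle\le\sqrt{\tfrac12F(A)\hat g}\;\sqrt{\tau_P\,\mathbb E|\Gamma S^{1/2}|^2}\le\Pi\sqrt\mu.\tag{9}$$
The last step uses that $A$ and $A_P$ both have trace at most $8s$. If $P=I$, then $F(A_P)=F_*\le\min f$, and we are done.

Otherwise Lemma 5 applies, with $\zeta\le\mu$ by our choice of $\delta$. Let
$$\Sigma'=P\Sigma P+\zeta P+P^\perp\Sigma P^\perp.$$
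Then $\|\Sigma'-\Sigma\|\le2\mu$, and $P$ is a top-$k$ projector of $\Sigma'$.

By Theorem 7, there is an optimal matrix $A'$ of rank at most $k$ for $\Sigma'$ with $A'=PA'P$. Let $A^\circ$ be an optimal matrix of rank at most $k$ for $\Sigma$. Both have trace at most $s+d$. By (8), exchanging $\Sigma$ and $\Sigma'$ changes the loss of either by at most $\Pi\mu$. Therefore
$$F(A_P;\Sigma)\le F(A';\Sigma)\le F(A';\Sigma')+\Pi\mu\le F(A^\circ;\Sigma')+\Pi\mu\le\min f+2\Pi\mu.$$
Combining this with (9) proves the theorem. ∎

## Appendix D: Proof of Corollary 1

We use the following result.

**Lemma 6** (Jin et al., 2017, Theorem 3). *Suppose a function has an $\ell_1$-Lipschitz gradient and an $\ell_2$-Lipschitz Hessian, and its initial value exceeds its infimum by at most $\Delta_0$. Let $\nu\le\ell_1^2/\ell_2$. With probability at least $0.999$, perturbed gradient descent returns a point with gradient norm at most $\nu$ and Hessian $\succeq-\sqrt{\ell_2\nu}\,I$. It takes $O(\ell_1\Delta_0/\nu^2)$ steps, up to polylogarithmic factors in these parameters and the dimension.*

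For bounded inputs, take $\mu=\epsilon/(18ns^2)$. For Gaussian inputs, take $\mu=\epsilon^2/\operatorname{poly}(n,d,s)$. Let $\rho=(L_\mu(U_0)+3)/\mu$. Since $f\ge1$, Theorems 5 and 8 give an inverse-polynomial $\delta$ such that every $\delta$-SOSP of $L_\mu$ with $\|U\|_F^2\le\rho$ has the required loss.

**Sampling.** On the ball $\|U\|_F^2\le4\rho$, the loss of one task and its first three derivatives are bounded by a polynomial in $\rho$ and the norm of the task's data. This uses $\|S^{-1}\|\le1$.

Truncate the data at norm $R$ times a sufficiently large logarithmic factor. By the tail assumption, with probability at least $0.999$ no sampled task is truncated, and the resulting bias is below any prescribed inverse polynomial.

Now apply Hoeffding's inequality to the loss, gradient and Hessian on an inverse-polynomial net of the ball. The net has polynomial log-cardinality, and the derivative bounds extend the estimates to the whole ball. With polynomially many tasks and probability at least $0.995$, the following hold throughout the ball:

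- The empirical loss satisfies $\hat f\ge\frac12$.
- The value, gradient and Hessian of $\hat L_\mu$ are within $\delta/2$ of those of $L_\mu$.
- The function $\log\hat f$ and its first three derivatives are polynomially bounded.

**Optimization.** Let $\chi\in[0,1]$ be a smooth radial cutoff that equals one for $\|U\|_F^2\le2\rho$ and zero for $\|U\|_F^2\ge3\rho$. The function
$$\tilde L=\chi\log\hat f+\mu\|U\|_F^2$$
satisfies the hypotheses of Lemma 6 with polynomial constants. Also $\tilde L\ge\mu\|U\|_F^2-1$.

In the algorithm of Jin et al., gradient steps do not increase the objective. For sufficiently small inverse-polynomial $\nu$, a perturbation increases it by at most one. The algorithm halts unless this increase has been undone before the next perturbation.

Every iterate therefore has $\tilde L\le L_\mu(U_0)+2$, and hence $\|U\|_F^2\le\rho$. The run on $\tilde L$ thus coincides with the run on $\hat L_\mu$. Choose $\nu$ so that the output is a $\delta/2$-SOSP of $\hat L_\mu$. It is then a $\delta$-SOSP of $L_\mu$, which completes the proof. ∎
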